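\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\def\so{\operatorname{so}}
\def\id{\operatorname{id}}
\def\ind{\operatorname{ind}}
\def\rank{\operatorname{rank}}
\def\im{\operatorname{im}}
\def\const{\operatorname{const}}
\def\sech{\operatorname{sech}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathcal{K}}
\def\A{\mathcal{A}}
\def\eps{\varepsilon}
\def\f{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Analytic integrability and chaotic controls\\ in smooth sub-Finsler problems\\ on free Carnot groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study left-invariant time-optimal problems on free Carnot groups whose control set $U$ is a convex body with support function smooth away from the origin. Integrals are sought on the dual of the Lie algebra and are required to be analytic in the momenta of the higher layers.

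In step 2 and rank $k\ge4$, an integral independent of the Hamiltonian and the Casimirs exists if and only if $U$ is an ellipsoid. For every other $U$, some extremal control is not almost periodic if $k\ge5$, and the flow of extremals has positive topological entropy if $k\ge7$.

We also determine the Liouville integrable cases for all ranks and steps.
\end{abstract}

\section{Introduction}

Yu.~Sachkov proved that on step 2 Carnot groups of rank 3 the normal extremal controls are constant or periodic, whatever the strictly convex control set $U$ is \cite{sach1}. He extended this to two-dimensional coadjoint orbits in any rank, and asked what happens on orbits of dimension 4 and higher, where he expected generic chaos \cite{sach2}. Such orbits first occur in rank 4.

We show that from rank 4 on, regular behaviour of extremals characterizes ellipsoids. Let the group be free of step 2 and rank $k$, and let the support function of $U$ be smooth away from the origin. If $U$ is an ellipsoid, not necessarily centered at the origin, then the extremals are integrable and the controls are quasi-periodic. For \emph{every} other $U$:
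\begin{itemize}
\item if $k\ge4$, the vertical subsystem has no additional integral analytic in the second layer momenta (Th.~\ref{th:int});
\item if $k\ge5$, some extremal control is not almost periodic (Th.~\ref{th:dyn});
\item if $k\ge7$, the topological entropy is positive on some coadjoint orbit (Th.~\ref{th:dyn}).
\end{itemize}
In Th.~\ref{th:all} we find the integrable cases among all free Carnot groups, with the same assumptions on $U$ and on the integrals.

The step 2 results come from a local invariant, the cubic form of affine differential geometry. Near a point of the energy surface where this form is nonzero, the equations of extremals have a complex degeneration to the first Painlev\'e equation, and real degenerations to the $1:2$ and $1:2:2$ resonances.

\section{Problem statement}

Let $L$ be the free-nilpotent Lie algebra of step $s$ with generators $X_1,\dots,X_k$, $k\ge2$, and let $G$ be its simply connected Lie group. For a convex body $U\subset\R^k$ with $0$ as an interior point, the problem is
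\begin{equation}\label{prob}
\dot g=\sum_{i=1}^k u_iX_i(g),\quad u\in U,\qquad g(0)=\id,\quad g(t_1)=g_1,\qquad t_1\to\min .
\end{equation}
\emph{Throughout the paper we assume that the support function
$$H(h)=\max_{u\in U}\langle u,h\rangle$$
is $C^\infty$ on $\R^k\setminus\{0\}$.} In particular, $U$ is strictly convex. We impose no symmetry or curvature conditions. For example, $U$ may be the unit ball of $\ell^{4/3}$.

The Heisenberg case of \eqref{prob} goes back to H.~Busemann \cite{buseman} and V.~Berestovskii \cite{ber}. For general $U$, extremals with two-dimensional coadjoint orbits are described in \cite{lok,sach1,sach2,pod}. Sub-Riemannian extremals of step 2 satisfy linear equations. Non-integrability and chaos are known for sub-Riemannian structures of step at least 3, see R.~Montgomery, M.~Shapiro and A.~Stolin \cite{mss}, L.~Butler \cite{butler}, and, for free groups, \cite{bbkm,loksach}.

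Our first theorem is an analogue of the polynomial Birkhoff conjecture for billiards, settled by M.~Bialy, A.~Mironov and A.~Glutsyuk \cite{bm,glu}. R.~Karasev and A.~Sharipova characterized symplectic balls by planarity of their characteristics \cite{ks}. Our proofs do not use these results.

\section{Pontryagin maximum principle}

Elements of $L$ are linear functions on $L^*$, and their Poisson bracket is the Lie bracket. We write $h_i,h_{ij},h_{ijl},\dots$ for the functions given by $X_i$, $[X_i,X_j]$, $[X_i,[X_j,X_l]],\dots$, and put $h=(h_1,\dots,h_k)$. By the maximum principle \cite{notes,sach1}, normal extremal controls have the form $u=\nabla H(h)$, where the covector obeys the vertical subsystem
\begin{equation}\label{vert}
\dot F=\{H,F\}\qquad\text{on } L_0^*=L^*\cap\{h\ne0\}.
\end{equation}

Call a function $F\in C^\infty(L_0^*)$ \emph{admissible} if $F$ and its first derivatives are real-analytic on each affine subspace $\{h=\const\}$. This class contains $H$, all real-analytic functions on $L_0^*$, and all polynomials in the higher momenta with coefficients smooth in $h$.

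An \emph{additional integral} is an admissible integral of \eqref{vert} whose Hamiltonian vector field is linearly independent of that of $H$ at some point. System \eqref{vert} is \emph{Liouville integrable} if it has
$$r=(\dim L+\ind L)/2$$
admissible integrals in involution, independent on an open dense set. Here $\ind L$ is the codimension of a generic coadjoint orbit, so Casimirs are included in the count.

For $s=2$ we have $L^*=\{(h,M)\}$ with $M=(h_{ij})\in\so(k)$, and \eqref{vert} becomes
\begin{equation}\label{step2}
\dot h=-M\nabla H(h),\qquad \dot M=0 .
\end{equation}
The coadjoint orbit of $(h,M)$ is the affine space $h+\im M$. By homogeneity it suffices to consider the level $\Sigma=\{H=1\}$, and we denote the flow on it by $\Phi_M$. If $\rank M=2$ and the plane $h+\im M$ meets $\{H<1\}$, then the section of $\Sigma$ by this plane is a single periodic trajectory \cite{sach1,sach2}.

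The hypersurface $\Sigma$ bounds the polar body of $U$, so it is an ellipsoid exactly when $U$ is. Every smooth compact convex hypersurface arises as some $\Sigma$ once an origin is chosen inside it. This choice affects only the parametrization of trajectories.

\section{Cubic points}

Let $h^0\in\Sigma$ and $n=k-1\ge2$. Choose affine coordinates $(x,x_k)\in\R^n\times\R$ centered at $h^0$ in which $\Sigma$ is locally a graph
$$x_k=f(x)=Q(x)+C(x)+O(|x|^4),$$
with a quadratic form $Q\ge0$ and a cubic form $C$. On $\Sigma$ the differentials of $H$ and $f-x_k$ are proportional. Hence, after a change of time, \eqref{step2} takes the form
\begin{equation}\label{loc}
\dot x=N\nabla f(x)+v,\qquad N\in\so(n),\quad v\in\R^n,
\end{equation}
where $M\mapsto(N,v)$ is a linear isomorphism. Linear changes of $x$ preserve this form.

We say that $h^0$ is a \emph{cubic point} if $Q$ is positive definite and does not divide $C$. Since $Q$ is square-free, the last condition means that
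\begin{equation}\label{null}
Q(\zeta)=0,\quad C(\zeta)\ne0\qquad\text{for some }\zeta\in\C^n .
\end{equation}
Tilting the $x_k$-axis changes $C$ by a multiple of $Q$, so the definition does not depend on coordinates. It is an open condition on the 3-jet of $\Sigma$.

\begin{lemma}\label{lem:cubic}
If $k\ge3$ and $U$ is not an ellipsoid, then $\Sigma$ has a cubic point.
\end{lemma}
\begin{proof}
The Maschke--Pick--Berwald theorem \cite[Ch.~II]{ns} states that a connected hypersurface of dimension at least 2 lies in a quadric if at each of its points $Q$ is nondegenerate and divides $C$.

By compactness, the open subset of $\Sigma$ where $Q>0$ is nonempty. Let $\Omega$ be one of its components. If there are no cubic points, then $\Omega$ lies in a quadric. This quadric is projectively nonsingular because $Q>0$ on $\Omega$, so its second fundamental form is nondegenerate everywhere. By continuity $Q>0$ on the closure of $\Omega$. Thus $\Omega=\Sigma$, and $\Sigma$ is an ellipsoid.
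\end{proof}

\section{Integrals in the case $s=2$, $k\ge4$}

We start with a model system. For $m=0$ it is the first Painlev\'e equation $\ddot a=-a^2-t$. The grading argument below adapts the one used in proofs of irreducibility of that equation, see \cite{nishioka}.

\begin{lemma}\label{lem:painleve}
Let $m\ge0$, and let $\lambda_1,\dots,\lambda_m\in\R$ be linearly independent over $\mathbb Q$. Then every complex polynomial integral of the system
\begin{equation}\label{model}
\begin{gathered}
\dot a=y,\qquad \dot y=-a^2-b,\qquad \dot b=1-\sum_{j=1}^m q_j,\\
\dot p_j=\lambda_jp_j+a,\qquad \dot q_j=-\lambda_jq_j,\qquad j=1,\dots,m,
\end{gathered}
\end{equation}
is constant.
\end{lemma}
\begin{proof}
Let $D$ be the derivation defined by \eqref{model}, and let $\A=\C[b,q_1^{\pm1},\dots,q_m^{\pm1}]$. The element $t=b-\sum q_j/\lambda_j$ satisfies $Dt=1$, so
$$D(\phi(t)q^\alpha)=(\phi'-\langle\lambda,\alpha\rangle\phi)\,q^\alpha$$
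for every polynomial $\phi$. Hence the kernel of $D$ in $\A$ is $\C$. Put
$$E_0=\tfrac12y^2+\tfrac13a^3,\qquad E=E_0+ab,\qquad Y=y\partial_a-a^2\partial_y .$$
Then $YE_0=0$ and $DE=a\,Db$.

1. We claim that for $P\in\A[a,y]$,
\begin{equation}\label{Y}
YP\in\A[E_0]+a\A[E_0]\quad\Longrightarrow\quad P\in\A[E_0],\quad YP=0 .
\end{equation}
Indeed, $P$ is uniquely written as $A+yB$, where $A,B$ are polynomials in $a$ over $\A[E_0]$. Then
$$YP=yA'+(2E_0-\tfrac23a^3)B'-a^2B .$$
If $B\ne0$, the part without $y$ has degree $\deg_aB+2\ge2$ in $a$. So $B=0$, and then $A'=0$.

2. Next we claim that for $P\in\A[a,y]$ and $\psi\in\A$,
\begin{equation}\label{claim}
DP=\psi a\quad\Longrightarrow\quad P=cE+c',\quad \psi=c\,Db\quad\text{with } c,c'\in\C .
\end{equation}
Set $\deg a=2$, $\deg y=3$, $\deg\A=0$. Then $Y$ raises the degree by one, and $D-Y$ does not raise it. Let $d=\deg P$, and denote homogeneous components by subscripts.

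If $P\in\A$, then $\psi=0$ and $P\in\C$. Otherwise $d\ge2$ and $YP_d=0$. By \eqref{Y}, $d=6l$ and $P_d=cE_0^l$ with $0\ne c\in\A$. In degree $d$ the equation reads $YP_{d-1}+(Dc)E_0^l=0$, so $c\in\C$, again by \eqref{Y}. The polynomial $\widetilde P=P-cE^l$ has degree $e<6l$, and
$$D\widetilde P=a\,(\psi-lcE^{l-1}Db).$$
Suppose that this is nonzero. Then it has degree $6l-4$, and its top component lies in $a\A[E_0]$. It follows that $6l-5\le e<6l$. Since $e$ is not divisible by 6, we have $Y\widetilde P_e\ne0$, so $Y\widetilde P_e$ is the top component of $D\widetilde P$. This contradicts \eqref{Y}.

Thus $D\widetilde P=0$, which forces $l=1$ and $\psi=c\,Db$. As above, the degree of $\widetilde P$ is divisible by 6. It is less than 6, so $\widetilde P\in\C$.

3. Write a polynomial integral as $\sum P_\alpha I^\alpha$, where $I_j=p_jq_j$ and $P_\alpha\in\A[a,y]$. Since $DI_j=aq_j$, we get
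$$DP_\alpha=-a\sum_j(\alpha_j+1)\,q_jP_{\alpha+e_j}.$$
By \eqref{claim}, the coefficients of top degree in $I$ are constants. If this degree were positive, then \eqref{claim}, applied one degree lower, would give a nonzero linear form in $q$ equal to $c(1-\sum q_j)$. This is impossible.
\end{proof}

\begin{lemma}\label{lem:even}
Let $k\ge4$ be even, and let $\Sigma$ have a cubic point. If $F\in C^\infty(\Sigma\times\so(k))$ is analytic in $M$ and invariant under the flows $\Phi_M$, then $F$ depends on $M$ only.
\end{lemma}
\begin{proof}
1. We show that at a cubic point the Taylor series of $F(x,N,v)$ at $(0,0,0)$ does not involve $x$. Suppose it does. After subtracting $F(0,N,v)$, we have a nonzero formal series that vanishes at $x=0$ and satisfies
\begin{equation}\label{formal}
\langle N\nabla f+v,\nabla_xF\rangle=0 .
\end{equation}
We regard this as an identity over $\C$. Scale the vector $\zeta$ from \eqref{null} so that $C(\zeta)=1/3$. Since $n=2m+3$, there are complex linear coordinates $x=(a,y,b,p,q)$ with $\zeta=\partial_a$ and $Q=ab+\frac12y^2+\sum_{j=1}^m p_jq_j$.

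Give weight 2 to $a$, weight 4 to $b$, and weight 3 to the other coordinates. The part of $f$ of lowest weight is
$$f_0=ab+\tfrac12y^2+\sum p_jq_j+\tfrac13a^3,$$
of weight 6. If $x_i$ has weight $w_i$, give $N_{ij}$ the weight $w_i+w_j$, and $v_i$ the weight $w_i+6$. Then the operator $\langle N\nabla f_0+v,\nabla_x\rangle$ raises weights by exactly 6, and the rest of the operator in \eqref{formal} raises them by more. So the lowest part $F_0$ of $F$ is a nonzero polynomial that vanishes at $x=0$ and solves \eqref{formal} with $f_0$ in place of $f$.

Define $(N^0,v^0)$ by
$$N^0_{ay}=1,\qquad N^0_{p_jq_j}=\lambda_j,\qquad N^0_{p_jb}=1,\qquad v^0_b=1,$$
with all entries not determined by skew-symmetry equal to zero. The system $\dot x=N^0\nabla f_0+v^0$ is exactly \eqref{model}. Expand $F_0$ in powers of $(N-N^0,v-v^0)$, and take a nonzero coefficient of least total order. It is a polynomial integral of \eqref{model} vanishing at $x=0$, contrary to Lemma~\ref{lem:painleve}.

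2. Let $\Omega\subset\Sigma$ be a connected open set of cubic points. By item 1, all derivatives of $F$ in $M$ at $M=0$ are constant on $\Omega$. By analyticity, $F(h,M)=c(M)$ for all $h\in\Omega$ and all $M$.

Take any $h\in\Sigma$. Choose $M_0$ of rank 2 whose image contains $h$ and a point of $\Omega$. The $\Phi_{M_0}$-trajectory of $h$ is the whole plane section, so it meets $\Omega$. The same is then true for all $M$ close to $M_0$. Thus $F(h,M)=c(M)$ on an open set of matrices, and hence for all $M$.
\end{proof}

\begin{theorem}\label{th:int}
Let $s=2$, $k\ge4$, and $H\in C^\infty(\R^k\setminus\{0\})$. The following are equivalent:
\begin{enumerate}
\item $U$ is an ellipsoid, with arbitrary center;
\item system \eqref{step2} is Liouville integrable by admissible integrals;
\item system \eqref{step2} has an additional admissible integral.
\end{enumerate}
\end{theorem}
\begin{proof}
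$1\Rightarrow2$. After a linear change of generators, $\Sigma=\{|h-e|=1\}$ with $|e|<1$. Put $\eta=h-H(h)e$. Then $|\eta|=H$ and $\nabla H\parallel\eta$. Let
$$F_j=\langle M^{2j}\eta,\eta\rangle,\qquad 0\le j<[k/2].$$
We have $F_0=H^2$ and $\nabla_hF_j\in2M^{2j}\eta+\R\eta$. Odd powers of $M$ are skew-symmetric, so $\{F_i,F_j\}=\langle\nabla_hF_i,M\nabla_hF_j\rangle=0$. The Hamiltonian fields of the $F_j$ have the same span as the vectors $M^{2j+1}\eta$, which are independent on an open dense set. It remains to add the polynomial Casimirs \cite{sach2}.

$2\Rightarrow3$. The Hamiltonian fields of $r$ independent integrals generically span a space of dimension at least $r-\ind L=[k/2]\ge2$.

$3\Rightarrow1$. Suppose that $U$ is not an ellipsoid, and let $F$ be an admissible integral. We have to show that
\begin{equation}\label{dep}
M\nabla_hF\wedge M\nabla H=0 .
\end{equation}
Since $F(ch,M)$ is also an integral for $c>0$, it suffices to do this at a point $h\in\Sigma$. For even $k$, apply Lemmas~\ref{lem:cubic} and \ref{lem:even}.

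Let $k\ge5$ be odd. Take a cubic point $h^0$ and a complex tangent vector $\zeta$ as in \eqref{null}. There is a linear hyperplane $W$ containing $h$, $h^0$, $\Re\zeta$ and $\Im\zeta$. Then $h^0$ is a cubic point of $\Sigma\cap W$. So for every hyperplane $W'$ close to $W$, the section $\Sigma\cap(h+W')$ has a cubic point.

The matrices with $\im M\subset W'$ form a copy of $\so(k-1)$, and they define on this section a system \eqref{step2} of rank $k-1$, up to a change of time. By Lemma~\ref{lem:even}, $F(\cdot,M)$ is constant on the section. Hence \eqref{dep} holds at $(h,M)$ whenever $\im M$ is a hyperplane close to $W$. Since $k$ is odd, these $M$ form an open set. By analyticity, \eqref{dep} holds for all $M$.
\end{proof}

\section{Extremals in the case $s=2$}

The next theorem does not involve any class of integrals.

\begin{theorem}\label{th:dyn}
Let $s=2$ and $H\in C^\infty(\R^k\setminus\{0\})$.
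\begin{enumerate}
\item If $U$ is an ellipsoid, then all normal extremal controls are quasi-periodic, and all flows $\Phi_M$ have zero topological entropy.
\item If $U$ is not an ellipsoid and $k\ge5$, then some 4-dimensional coadjoint orbit contains a periodic trajectory that is hyperbolic within its energy level in that orbit, and some normal extremal control is not almost periodic.
\item If $U$ is not an ellipsoid and $k\ge7$, then some flow $\Phi_M$ has positive topological entropy on the intersection of $\Sigma$ with a 6-dimensional coadjoint orbit.
\end{enumerate}
\end{theorem}

We choose $M$ so that a cubic point becomes a resonant equilibrium. Non-integrability and chaos in resonant normal forms are classical subjects, see \cite{duis,hw}. We need a normal form that can be obtained from an arbitrary cubic point, and we need its entropy to survive an arbitrary remainder. Three lemmas provide this.

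On $\C^d$ we write Hamilton's equations as $\dot z_j=i\,\partial K/\partial\bar z_j$. Their solutions are the extremals of $\int\theta-K\,dt$, where $\theta=\sum\Im(\bar z_j\,dz_j)$. The Hamiltonian
$$J=|z_1|^2+2|z_2|^2+\dots+2|z_d|^2$$
generates the circle action $z\mapsto(e^{i\f}z_1,e^{2i\f}z_2,\dots,e^{2i\f}z_d)$.

\begin{lemma}\label{lem:frame}
Let $Q,C$ be the forms at a cubic point, and let $4\le2d\le n$. There is a real-linear embedding $\iota:\C^d\to\R^n$ such that $Q\circ\iota=J$ and the average of $C\circ\iota$ over the circle action equals $\alpha\Im(\bar z_1^2z_2)$ with $\alpha>0$.
\end{lemma}
\begin{proof}
Assume $Q=|x|^2$. Include the vector $\zeta$ from \eqref{null} in a $d$-dimensional subspace $P\subset\C^n$ on which $Q$ vanishes. The form $C|_P$ is nonzero and has a nontrivial zero, so $|C|^2$ is not constant on the Hermitian unit sphere of $P$. Let $\zeta_1$ be a noncritical point of this function. Then $dC(\zeta_1)$ is nonzero on the Hermitian complement of $\zeta_1$ in $P$. Complete $\zeta_1$ to a unitary basis of $P$ with $dC(\zeta_1)\zeta_2\ne0$ and $dC(\zeta_1)\zeta_j=0$ for $j\ge3$. Put
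$$\iota(z)=\Re\Big(\sqrt2\,\bar z_1\zeta_1+2\sum_{j\ge2}z_j\zeta_j\Big).$$
For $\xi\in P$ we have $|\Re\xi|^2=|\xi|^2/2$, so $Q\circ\iota=J$. The invariant cubic monomials are $\bar z_1^2z_j$, $j\ge2$, and their conjugates. The coefficient of $\bar z_1^2z_j$ in $C\circ\iota$ is a positive multiple of $dC(\zeta_1)\zeta_j$. It remains to adjust the phase of $\zeta_2$.
\end{proof}

Suppose that a trajectory $w(t)$ is homoclinic to a periodic trajectory $\gamma$, so that $w(t)-\gamma(t+t_\pm)\to0$ as $t\to\pm\infty$. We call $t_+-t_-$, taken modulo the period, its \emph{phase shift}.

\begin{lemma}\label{lem:meln}
For small $\mu>0$ the Hamiltonian
$$K=2|w_2-\mu|^2+\Im(\bar w_1^2w_2),\qquad w\in\C^2,$$
has the following property. For $E$ in some interval, the level $\{K=E\}$ contains a hyperbolic trajectory $\gamma_E$ of period $\pi$ and a homoclinic trajectory to it that is transversal within the level. Both depend smoothly on $E$, and the phase shift $\Delta(E)$ has nonzero derivative.
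\end{lemma}
\begin{proof}
After translating $w_2$ by $\mu$, the equations are
$$\dot w_1=\bar w_1(w_2+\mu),\qquad \dot w_2=2iw_2-\tfrac12w_1^2 .$$
Let $\gamma_E(t)=(0,\sqrt{E/2}\,e^{2it})$, where $E=2+2\kappa^2$ and $\kappa$ is close to 1. For $\mu=0$ its nontrivial multipliers are $-e^{\pm\pi\kappa}$, and its separatrices coincide and consist of the solutions
$$w_1=\sqrt2\,\kappa\,e^{i(t+\vartheta)}\sech\kappa t,\qquad w_2=e^{2i(t+\vartheta)}(i-\kappa\tanh\kappa t).$$
Their phase shift is $\arctan\kappa$.

The function $S=|w_1|^2+2|w_2|^2$ satisfies $\dot S=2\mu\Re w_1^2$. For $\mu=0$ it is an integral, and on the homoclinic surface the Hamiltonian fields of $K$ and $S$ are the independent vectors $\partial_t$ and $\partial_\vartheta$. So the splitting of separatrices is measured by the Melnikov function \cite{robinson}
$$\int_{-\infty}^{\infty}2\Re w_1^2\,dt=\frac{8\pi\cos2\vartheta}{\sinh(\pi/\kappa)} .$$
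Its simple zero $\vartheta=\pi/4$ continues to a family of homoclinic trajectories, smooth in $(E,\mu)$ and transversal for small $\mu\ne0$. The condition $\Delta'\ne0$ holds at $\mu=0$, and hence for small $\mu$.
\end{proof}

Fix such a $\mu$. The horseshoes of $K$ are neutral in the directions of time and energy. Under a time-dependent perturbation the energy may drift, so structural stability does not apply. We control the drift by minimizing the action over broken trajectories, in the spirit of J.~Mather \cite{mather} and S.~Bolotin \cite{bolotin}.

\begin{lemma}\label{lem:entropy}
There are a ball $\mathcal B\subset\C^2$ and $\delta>0$ with the following property. Let a smooth Hamiltonian $\K(w,t)$ have period $\sigma\le\delta$ in $t$, and let $\|\K(\cdot,t)-K\|_{C^2(\mathcal B)}\le\delta$ for all $t$. Then its time-$\sigma$ map has positive topological entropy on a compact forward-invariant set whose trajectories stay in $\mathcal B$.
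\end{lemma}
\begin{proof}
1. \emph{Unperturbed arcs.} Subtract a constant from $K$ so that $E=0$ is interior to the interval of Lemma~\ref{lem:meln}. Take a small hypersurface $\Pi$ transversal to $\gamma_0$, with coordinates $(\xi,\eta,E)$, $E=K$. On each slice $E=\const$ we choose $(\xi,\eta)$ to be symplectic coordinates in which the local unstable and stable curves of $\gamma_E$ are the $\xi$-axis and the $\eta$-axis. Then $d\theta|_\Pi=d\xi\wedge d\eta+dE\wedge d\chi$ for some function $\chi$. Sliding $\Pi$ along the flow for the time $\pm\chi$ removes the last term. After adding an exact form to $\theta$, we have
$$\theta|_\Pi=\xi\,d\eta .$$

We use Shilnikov's solution of the boundary value problem near a saddle \cite[Sec.~3.7]{sstc}. For all $m$ and all small $\eta_0,\xi_m,E$, the return map to $\Pi$ has a unique local orbit $(\xi_j,\eta_j)$, $0\le j\le m$, with these data. As functions of the data,
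\begin{equation}\label{shil}
\|\xi_j\|_{C^2}=O(\lambda^{m-j}),\qquad\|\eta_j\|_{C^2}=O(\lambda^j),\qquad\text{where }\lambda<1 .
\end{equation}

The homoclinic trajectory passes from a point $(\xi^*(E),0)$ to a point $(0,\eta^*(E))$, both close to the saddle. An \emph{arc of type $m$} is a trajectory from $\Pi$ to $\Pi$ that makes $m$ turns near $\gamma_E$, follows this passage, and makes $m$ more turns. Denote its initial coordinates by $(\xi,\eta)$, its final coordinates by $(\xi',\eta')$, and its duration by $T_m$.

By \eqref{shil}, transversality and the implicit function theorem, for large $m$ these arcs are parametrized by $(\eta,\xi',E)$ in a fixed neighbourhood of zero. Moreover, $\xi,\eta'\to0$ in $C^1$ as $m\to\infty$. The return time equals $\pi$ at $\xi=\eta=0$ for every $E$. Summing \eqref{shil} over $j$, we see that $T_m-2m\pi$ is bounded in $C^2$, and that
$$T_m(0,0,E)-2m\pi\to\const-\Delta(E).$$
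Consequently there are $c,\rho,E_1>0$, independent of large $m$, such that $|\partial_ET_m|\ge c$ for $|\eta|,|\xi'|\le\rho$ and $|E|\le3E_1$. The sign of $\partial_ET_m$ does not depend on $m$.

Decrease $\rho$ so that $T_m$ varies by less than $cE_1$ when $E$ is fixed. Let $\mathcal T_m$ be the segment with endpoints $T_m(0,0,\pm2E_1)$. We can now use the duration $T\in\mathcal T_m$ as a parameter in place of $E$. Fix two large types with large difference. Then:
\begin{itemize}
\item[(a)] for each $T\in\mathcal T_m$, the map $(\eta,\xi')\mapsto(\xi,\eta')$ sends $[-\rho,\rho]^2$ into its interior, and its derivative has norm less than $1/2$ with respect to the max-norm;
\item[(b)] $E<-E_1$ at the right end of $\mathcal T_m$ and $E>E_1$ at the left end, for both types, or else these signs are reversed for both types;
\item[(c)] the initial points of arcs of the two types form disjoint compact sets.
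\end{itemize}
For (c), note that when the shorter arc reaches $\xi\approx\xi^*$, the longer one, after the same number of turns, still has $\xi\approx0$. Let $\mathcal B$ contain all these arcs in its interior.

2. \emph{Perturbed arcs.} Each arc solves a boundary value problem: start on $\Pi$ with given $\eta$, and arrive at $\Pi$ after time $T$ with given $\xi'$. The solution is nondegenerate, because $(\eta,\xi',T)$ are local coordinates on the set of initial points.

The flow of $\K$ from time $t$ to $t+T$ is $C^1$-close to the flow of $K$, uniformly in $t$. Hence for small $\delta$ the arcs persist for every initial time $t$. They depend smoothly on $(\eta,\xi',t,T)$, are $\sigma$-periodic in $t$, and satisfy (a) and (c). When $T$ is within $\sigma$ of an end of $\mathcal T_m$, the value of $\K$ at the final point has the sign given in (b).

3. \emph{Gluing.} Fix a sequence of types $m_1,\dots,m_l$. Take arbitrary $t_j\in\R$ and $T_j\in\mathcal T_{m_j}$. By (a) and the contraction principle, there is a unique chain of arcs $\Gamma_j$ of types $m_j$, defined on $[t_j,t_j+T_j]$, whose initial and final coordinates satisfy
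$$(\xi_j',\eta_j')=(\xi_{j+1},\eta_{j+1}),\qquad \eta_1=0,\qquad\xi_l'=0 .$$
Its action $W=\sum_j\int_{\Gamma_j}\theta-\K\,dt$ is smooth and $\sigma$-periodic in each $t_j$. Let $\K_j^-$ and $\K_j^+$ be the initial and final values of $\K$ on $\Gamma_j$. In the first variation formula the terms $\xi\,d\eta$ cancel, so
\begin{equation}\label{dW}
dW=\sum_j\big(\K_j^-\,dt_j-\K_j^+\,d(t_j+T_j)\big).
\end{equation}

Now set $t_1=0$, $t_{j+1}=t_j+T_j$, and minimize $W$ over $\prod\mathcal T_{m_j}$. (If the signs in (b) are reversed, maximize it.) Suppose that at the minimum some $T_j$ is an endpoint, and move it inward by exactly $\sigma$. The later times $t_i$ shift by $\sigma$, which has no effect on $W$. The change of $T_j$ itself decreases $W$, by (b) and the formula $\partial W/\partial T_j=-\K_j^+$. This is a contradiction.

So the minimum is interior, and \eqref{dW} gives $\K_j^+=\K_{j+1}^-$. The end of $\Gamma_j$ and the beginning of $\Gamma_{j+1}$ thus have the same $\xi$, $\eta$, $t$ and $\K$. Since $\partial_E\K>0$ on $\Pi$, they coincide, and the chain is a true trajectory. By compactness, every infinite sequence of types is realized by a trajectory on $[0,\infty)$.

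4. \emph{Separation.} Let $T_*$ bound the durations of arcs. Suppose that two of these trajectories stay $\beta$-close on $[0,lT_*]$. Since the flow is transversal to $\Pi$, there are $r_0,c_1>0$ such that crossing times of the two trajectories that differ by less than $r_0$ differ by at most $c_1\beta$.

Assume that their $j$-th arcs start at times differing by at most $c_1\beta$. Then the initial points are $O(\beta)$-close, so the types agree by (c). For small $\delta$ and $\beta$ the durations are close as well, and the next starting times differ by less than $r_0$. Hence they too differ by at most $c_1\beta$. By induction the first $l$ types agree.

We have obtained $2^l$ trajectories that are $\beta$-separated on $[0,lT_*]$, with $\beta$ independent of $l$. The required set is the closure of the union of all the constructed forward orbits of the time-$\sigma$ map.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dyn}]
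1. Let $\Sigma=\{|h-e|=1\}$ and $\eta=h-e$. Then $u=\eta/(1+\langle e,\eta\rangle)$, and $\eta=\exp(-\tau M)\eta^0$ in the time $\tau$ given by $dt=(1+\langle e,\eta\rangle)\,d\tau$. Write $e=e_0+Mc$ with $e_0\in\ker M$. The function $\beta=1+\langle e_0,\eta\rangle$ is a positive integral, and
$$t=\beta\tau+\langle c,\eta-\eta^0\rangle .$$
The continuous map $\eta\mapsto\exp(-\langle c,\eta\rangle M/\beta)\,\eta$ takes each trajectory bijectively onto itself, so it is a homeomorphism of the sphere. It conjugates $\Phi_M$ to the flow $\exp(-tM/\beta)$, which is linear and isometric on each level of $\beta$. Both assertions follow.

For items 2 and 3, take a cubic point, and let $d=2$ or $d=3$ respectively. Let $\iota,\alpha$ be as in Lemma~\ref{lem:frame}. Given a circle-invariant quadratic form $B$, choose a smooth family of real-linear maps $A_\eps=\id+O(\eps)$ with $J\circ A_\eps=J+\eps B$. On the subspace $V=\iota(\C^d)$ put
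$$x=(\eps/\alpha)\,\iota(A_\eps z),\qquad \mathcal H(z)=(\alpha/\eps)^2f(x).$$
In \eqref{loc} take $v=0$, and choose $N$ with image $V$ so that the equations on $V$ become $\dot z_j=i\,\partial\mathcal H/\partial\bar z_j$. Then $\rank M=2d$, and each level of $\mathcal H$ lies in one coadjoint orbit. One step of averaging, which is a symplectic change $O(\eps)$-close to the identity, gives
$$\mathcal H=J+\eps K^*+O(\eps^2),\qquad K^*=B+\Im(\bar z_1^2z_2),$$
with all derivatives on compact sets.

Where $z_d\ne0$, write $z_1=w_1e^{i\f}$ and $z_j=w_je^{2i\f}$ for $j\ge2$, with $w_d>0$. Then $\theta=J\,d\f+\sum_{j<d}\Im(\bar w_j\,dw_j)$. On the level $\mathcal H=2R^2$ we can solve for $J=2R^2-\eps\K$ and use $t=\eps\f$ as time. The variables $w=(w_1,\dots,w_{d-1})$ then obey Hamilton's equations with the Hamiltonian
$$\K(w,t)=K^*|_{J=2R^2}+O(\eps),$$
which has period $2\pi\eps$ in $t$. The estimate is uniform in $t$ and holds with all derivatives in $w$. The period map is the second iterate of the return map to the section $\{z_d>0\}$.

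2. Let $d=2$, $B=0$, $R=1$. The limit Hamiltonian $\Im(\bar w_1^2)\sqrt{1-|w_1|^2/2}$ has a nondegenerate saddle at zero. By the implicit function theorem, for small $\eps$ the period map has a hyperbolic fixed point. This gives the periodic trajectory.

The map $h\mapsto\nabla H(h)$ is injective on $\Sigma$ near the cubic point, since the curvature there is positive. Hence along any other trajectory in the local stable manifold, the control converges to a closed curve that does not contain its initial value. Such a control is not almost periodic.

3. Let $d=3$ and $B=2|z_2-\mu z_3/R|^2$. On the level $J=2R^2$ we have
$$w_3/R=\sqrt{1-(|w_1|^2+2|w_2|^2)/(2R^2)} .$$
So $K^*|_{J=2R^2}\to K$ in $C^2(\mathcal B)$ as $R\to\infty$. Choose first $R$ large and then $\eps$ small. By Lemma~\ref{lem:entropy}, the return map has positive entropy on a compact set. Return times are bounded on this set, so the flow has positive entropy too.
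\end{proof}

\section{General free-nilpotent Lie groups}

For $s\ge3$ integrability does not depend on the shape of $U$, and we obtain a complete list. Its part concerning $s\ge3$ extends the sub-Riemannian results of \cite{bbkm,loksach}.

\begin{theorem}\label{th:all}
Let $L$ be free-nilpotent of step $s\ge1$ and rank $k\ge2$, and let $H\in C^\infty(\R^k\setminus\{0\})$. System \eqref{vert} is Liouville integrable by admissible integrals exactly in the following cases:
\begin{enumerate}
\item $s=1$;
\item $(s,k)=(2,2)$, $(2,3)$ or $(3,2)$;
\item $s=2$, $k\ge4$, and $U$ is an ellipsoid.
\end{enumerate}
\end{theorem}
\begin{proof}
In case 1 the coordinates $h_i$ are integrals. In case 2 generic orbits are two-dimensional, and $H$ together with the polynomial Casimirs \cite{sach2,pod} suffices. In view of Th.~\ref{th:int}, it remains to exclude integrability for $s\ge4$, and for $s=3$, $k\ge3$. Suppose that $F_1,\dots,F_r$ are independent admissible integrals in involution.

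1. \emph{Reduction to a polynomial system.} Choose a point of independence whose first layer component $h^0$ is a point of positive curvature on its level of $H$. By admissibility, the Taylor series of $dF_1\wedge\dots\wedge dF_r$ at $(h^0,0)$ is nonzero. Translation of $h$ preserves the Poisson bracket, so we move this point to the origin and pass to formal series without constant terms. For suitable generators, now numbered $X_0,\dots,X_{k-1}$, the linear part of $H$ is $h_0$.

Give $X_0$ weight 2 and the other generators weight 1, and extend this to a grading of $L$. The lowest part of $H$ is
$$H_0=h_0+Q(h_1,\dots,h_{k-1}),\qquad Q>0 .$$
The bracket respects the grading, so the lowest parts of commuting series commute.

By Ziglin's lemma \cite{ziglin}, we may assume that the lowest parts $F_i^0$ are independent. We recall the argument. Let $\nu$ denote the lowest weight, the differential of a coordinate having the weight of that coordinate. The integer
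$$\nu(dF_1\wedge\dots\wedge dF_r)-\sum\nu(F_i)\ge0$$
vanishes exactly when the $F_i^0$ are independent. Otherwise take a weighted homogeneous relation $P(F_1^0,\dots,F_r^0)=0$ of least weight, involving, say, $F_1^0$. Replacing $F_1$ by $P(F_1,\dots,F_r)$ decreases this integer, so the process terminates.

Pull the $F_i^0$ back to $T^*G$ by both the left and the right trivializations. The resulting polynomials commute with each other and with the left-invariant Hamiltonian $H_0$. At a generic point, the differentials of left-invariant and of right-invariant functions span spaces that intersect in dimension $\ind L$. So we have $2r-\ind L=\dim L$ independent commuting polynomial integrals of $H_0$ on $T^*G$.

2. \emph{Variational equations.} We apply the Morales--Ramis theorem \cite{mr} in the following form. If a polynomial Hamiltonian system on $\C^{2d}$ has $d$ independent commuting polynomial integrals, then along any nonconstant solution polynomial in $t$, the Galois group of the variational equation over $\C(t)$ has Abelian identity component. In particular, all solutions of the variational equation are Liouvillian.

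The two solutions on $L^*$ used below have $\nabla Q=0$. So they lift to polynomial solutions on the complexification of $T^*G$, with $g(t)=\exp(tX_0)$, and their variations lift as well. We also use that the dual of a quotient of $L$ is an invariant subspace of $L^*$.

Let $s\ge4$. Take $Q=\frac12\sum h_i^2$, and pass to the free quotient of step 4 generated by $X_0,X_1$. Fix the central coordinates $h_{0101}=h_{1001}=1$, $h_{0001}=h_{1101}=0$. The system becomes
\begin{gather*}
\dot h_0=-h_1h_{01},\qquad\dot h_1=h_{01},\qquad\dot h_{01}=h_{001}+h_1h_{101},\\
\dot h_{001}=h_1,\qquad\dot h_{101}=1 .
\end{gather*}
Consider the solution with $h_{101}=t$ and the other four variables zero. It has the variations $(\delta h_{001},\delta h_1,\delta h_{01})=(\psi,\dot\psi,t\psi)$, where $\ddot\psi=t\psi$.

Let $s=3$, $k\ge3$. Choose complex generators with $Q=h_1h_2+\frac12\sum_{i\ge3}h_i^2$, and pass to the free quotient generated by $X_0,X_1,X_2$. Fix $h_{021}=1$, $h_{201}=\frac12$, and set the central coordinates with a repeated index to zero. The subspace $h_0=h_2=h_{02}=0$ is invariant, and on it
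$$\dot h_1=h_{01}+h_1h_{21},\qquad\dot h_{01}=\tfrac12h_1,\qquad\dot h_{21}=1 .$$
The solution $h_{21}=t$, $h_1=h_{01}=0$ has variations with $\delta h_{01}=e^{t^2/4}\psi$, where $\ddot\psi=t^2\psi/4$.

Neither the Airy equation $\ddot\psi=t\psi$ nor the Weber equation $\ddot\psi=t^2\psi/4$ has a nonzero Liouvillian solution \cite{kovacic}. This is a contradiction in both cases.
\end{proof}

Theorems~\ref{th:int} and \ref{th:all} use analyticity of the integrals at zero values of the higher momenta. They do not exclude integrability on individual coadjoint orbits. We also do not know whether the bounds on $k$ in Th.~\ref{th:dyn} are sharp: item 2 remains open for $k=4$, and item 3 for $k=4,5,6$.

\end{document}
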